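\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsthm,amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{propo}{Proposition}
\newtheorem{Definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ee}{\mathrm{e}}

\begin{document}
\begin{center}
{\Large Finite Time Pinning Synchronization of Linearly Coupled Lur'e Systems with Bounded Nonlinearities by a Single Controller}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We determine when a controller at one root node of a directed network can synchronize all nodes exactly in finite time, with every coupling left linear. The nodes are identical Lur'e systems whose bounded Lipschitz nonlinearities depend on pairwise non-parallel directions, such as Chua's circuits and Hopfield systems. Fixed time synchronization is possible if and only if the coupling matrix satisfies Kalman's rank condition. Finite time synchronization needs less. If Kalman's condition fails then, apart from one critical coupling strength, it is possible if and only if no nontrivial equitable partition has the pinned node as a cell, the nonlinearities excite every mode of the node, and the coupling exceeds the critical strength. We find this strength and the asymptotically optimal settling time. For strong coupling, controllable and observable nodes with piecewise $C^1$ nonlinearities, and a known bound on the initial error, measuring the pinned node alone suffices exactly when the graph is also strongly connected.
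\end{abstract}

\section{Introduction}
A linearly coupled network pinned at its first node is described by
\begin{equation}\label{net}
\left\{\begin{array}{ll}
\dot x_1(t)=f(x_1(t))+c\sum_{j=1}^m a_{1j}x_j(t)+u(t),&\\[1mm]
\dot x_i(t)=f(x_i(t))+c\sum_{j=1}^m a_{ij}x_j(t),& i=2,\dots,m,
\end{array}\right.
\end{equation}
where $x_i(t),u(t)\in\R^n$ and $c>0$. The aim is to bring every node to a given target $s(t)$ that solves $\dot s=f(s)$.

Chen, Liu and Lu \cite{Chen07} showed that the single linear controller
\begin{equation}\label{lin}
u(t)=-c\varepsilon\,(x_1(t)-s(t)),\qquad \varepsilon>0,
\end{equation}
does this exponentially when $c$ is large. In \cite{Chen21}, the starting point of this work, they asked for finite time convergence with a single pinning controller on a directed graph. Their algorithm divides the coupling term of each node by a power of its norm. Thus only one node knows $s(t)$, but all $m$ nodes receive a non-Lipschitz law. The finite time protocols of \cite{Cortes,Xiao,Liu18} also redesign the couplings. This cannot be done when the couplings are given physical links.

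The literal form of the question therefore remains:

\emph{If only $u(t)$ in (\ref{net}) is at our disposal, when can all $x_i(t)$ be made equal to $s(t)$ after a finite time?}

For linear $f$, the answer is Kalman's rank condition for the coupling matrix and the pinned node. Symmetries and equitable partitions violate this condition \cite{Rahmani,Zhang}, but it can also fail when there are none \cite{AG17}. It fails, for instance, on a path of six nodes pinned at the second. For nonlinear nodes, symmetry is still an obstruction \cite{AG14}, and its effect on small motifs was studied in \cite{Whalen}. The closest exact steering results known to us require Kalman's condition. They are the perturbation theorem of \cite{Lukes} and the recent flatness approach of \cite{ZF}, where the condition is shown to be necessary for flatness at a synchronized equilibrium.

In this paper, we answer the question for Lur'e systems with bounded nonlinearities, except at one critical value of $c$. If the nonlinearities excite every mode of the node and $c$ exceeds that value, then \emph{equitable partitions are the only obstruction} (Theorem \ref{main}). Kalman's condition turns out to be the criterion for fixed time synchronization. Under further assumptions, the controller needs to measure only $x_1$, as (\ref{lin}) does (Theorem \ref{local}). As a consequence, there are graphs on which linear nodes need arbitrarily many controllers, while Chua's circuits need one.

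The controller uses the nonlinearities of the unpinned nodes as actuators. It shakes the whole network along the synchronization manifold, which replaces $f$ at every node by an average of its translates. This is the dither effect of \cite{Zames}. We show that boundedness allows the average to be chosen so that the parity argument of \cite{Brunovsky,Sussmann87} applies, and that the resulting rank condition holds when there is no nontrivial equitable partition. Leaving the target in order to gain controllability is Coron's return method \cite{Coron}. The passage from approximate to exact steering follows the idea of \cite{Sussmann76}. Our controllers use the exact model and large inputs, and we prove their existence without giving closed formulas.

\section{Basic concepts and background}
Denote $x=[x_1^T,\dots,x_m^T]^T\in\R^{mn}$. Let $e_1,\dots,e_m$ be the standard basis of $\R^m$, $\one=\sum_i e_i$, $\odot$ the entrywise product, and $|\cdot|$ the Euclidean norm.

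\begin{Definition}\label{defA}
A coupling matrix $A=(a_{ij})$ has zero row sums and $a_{ij}\ge0$ for $i\ne j$. Its graph has an edge from $j$ to $i$ when $a_{ij}>0$. Node $1$ is a root if there is a path from it to every node.
\end{Definition}

\begin{Definition}\label{defF}
A bounded Lur'e system is given by
\[
f(\xi)=M\xi+g(\xi),\qquad g(\xi)=b_0+\sum_{\nu=1}^p b_\nu h_\nu(k_\nu^T\xi),
\]
where each $h_\nu:\R\to\R$ is bounded, Lipschitz and nonconstant, the vectors $b_\nu,k_\nu\in\R^n$ $(\nu\ge1)$ are nonzero, and no two $k_\nu$ are parallel. Put $B=[b_1,\dots,b_p]$ and $K=[k_1,\dots,k_p]^T$.
\end{Definition}

Throughout, $f$ is a bounded Lur'e system and node $1$ is a root. Without the second assumption, some nodes are not influenced by $u$ at all.

\begin{Definition}
A partition of the nodes is equitable if $\{1\}$ is a cell and, for all cells $S,S'$, the sum $\sum_{j\in S'}a_{ij}$ is the same for every $i\in S$. Node $1$ is separating if the partition into singletons is the only equitable partition.
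\end{Definition}

These partitions are also called almost equitable. The coarsest one is found by repeatedly splitting the cells of $\{1\},\{2,\dots,m\}$ according to these sums; compare \cite{Zhang}. Let $U_{\mathcal P}\subset\R^m$ consist of the vectors that are constant on each cell of $\mathcal P$. Then $\mathcal P$ is equitable if and only if $e_1\in U_{\mathcal P}$ and $AU_{\mathcal P}\subset U_{\mathcal P}$. Every subspace that contains $\one$ and is closed under $\odot$ is some $U_{\mathcal P}$, as one sees by applying interpolation polynomials to its vectors.

Put $\cA=cA\otimes I_n+I_m\otimes M$ and $G(x)=[g(x_1)^T,\dots,g(x_m)^T]^T$. The error $z=x-\one\otimes s$ satisfies
\begin{equation}\label{err}
\dot z=\cA z+G(z+\one\otimes s)-\one\otimes g(s)+e_1\otimes u .
\end{equation}
Once $z=0$, the input $u=0$ keeps it there.

\begin{Definition}
The network is finite time synchronizable if every $z(0)$ can be steered to $0$ in finite time by a locally integrable input. Let $T(R)$ be the infimum of the times within which this is possible for all $|z(0)|\le R$. The network is fixed time synchronizable if $\sup_R T(R)<\infty$.
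\end{Definition}

Our necessary conditions therefore apply to every feedback, continuous or not, that produces a locally integrable input. The inputs that we construct are bounded.

Let $\tilde A=A-\varepsilon e_1e_1^T$. Since node $1$ is a root, $-\tilde A$ is a nonsingular M-matrix. Hence there are $\theta_i>0$ with sum $1$ and $\theta^\star>0$ such that $\sum_i\theta_i\tilde a_{ij}<-\theta^\star$ for all $j$. Following \cite{Chen21}, put $\|z\|_\theta=\sum_i\theta_i\|z_i\|_1$, and let $L$ be a Lipschitz constant of $f$ for $\|\cdot\|_1$. Under (\ref{lin}) we have $\frac{d}{dt}\|z_i\|_1\le L\|z_i\|_1+c\sum_j\tilde a_{ij}\|z_j\|_1$ almost everywhere, so
\begin{equation}\label{exp}
\|z(t)\|_\theta\le \ee^{(L-c\theta^\star)t}\|z(0)\|_\theta .
\end{equation}

Let $V=\operatorname{span}\{A^je_1:j\ge0\}$ and $\cV=V\otimes\R^n$. Kalman's condition is $V=\R^m$. Since $\ee^{t\cA}=\ee^{tcA}\otimes\ee^{tM}$, the controllable subspace of $\dot w=\cA w+e_1\otimes u$ is $\cV$. The nonsingular matrix $\tilde A$ preserves $V$, and $\tilde A\one=-\varepsilon e_1\in V$. Therefore
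\begin{equation}\label{diag}
\one\otimes\R^n\subset\cV .
\end{equation}
If $V\ne\R^m$, let $\lambda$ range over the eigenvalues of $A$ on $\R^m/V$. They are also eigenvalues of $\tilde A$, so $\operatorname{Re}\lambda<0$. Let $\mu$ range over the eigenvalues of $M$, and define
\begin{equation}\label{gamma}
c^*=\frac{\max_\mu\operatorname{Re}\mu}{\min_\lambda|\operatorname{Re}\lambda|},\qquad
\gamma=-\max_{\lambda,\mu}\operatorname{Re}(c\lambda+\mu).
\end{equation}
Note that $\gamma$ has the sign of $c-c^*$.

We use two published results, with the convention $[Y,X]=DX\,Y-DY\,X$.

\begin{propo}\label{KS}
Let $X_0,X_1,\dots$ be finitely many $C^\infty$ vector fields on $\R^{d}$ with $X_0(0)=0$, whose iterated Lie brackets span $\R^d$ at $0$. Consider
\begin{equation}\label{aff}
\dot y=X_0(y)+\sum_{j\ge1}\alpha_j(t)X_j(y),\qquad |\alpha_j(t)|\le1,
\end{equation}
with measurable controls $\alpha_j$.

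(a) (Krener \cite{Krener}) There are $d$ constant controls and arbitrarily small positive durations $\tau^0=(\tau^0_1,\dots,\tau^0_d)$ with the following property. The point reached from $0$ by applying these controls in turn for durations $\tau$ has an invertible derivative with respect to $\tau$ at $\tau^0$.

(b) (Sussmann \cite[Theorem 7.3]{Sussmann87}) Call a bracket bad if it contains $X_0$ an odd number of times and each other $X_j$ an even number of times. Suppose that the value at $0$ of every bad bracket is a linear combination of the values at $0$ of shorter brackets. Then, for each $t>0$, the points reachable from $0$ within time $t$ form a neighborhood of $0$.
\end{propo}

\section{Finite time synchronization of linearly coupled networks with a single controller}
In this section, the controller may use the whole initial state. We prove the following theorem.

\begin{theorem}\label{main}
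Let $f$ be a bounded Lur'e system, node $1$ a root, $c>0$, and $s$ any target.

(a) If $V=\R^m$, every initial state can be synchronized in any prescribed positive time.

(b) If $V\ne\R^m$, the network is not fixed time synchronizable. For $c\ne c^*$, it is finite time synchronizable if and only if
\[
\text{node $1$ is separating},\qquad (M,B)\text{ is controllable},\qquad c>c^* .
\]
In that case, $T(R)/\ln R\to1/\gamma$ as $R\to\infty$.
\end{theorem}

Part (a) is classical \cite{Lukes}, and we recall the argument. Given $z(0)$ and $T$, let $u_\zeta$ be the minimum energy input that steers the linear part of (\ref{err}) from $z(0)$ to $\zeta$. The true endpoint is $\zeta+\Phi(\zeta)$, where $\Phi$ is bounded and continuous. By Brouwer's theorem $-\Phi$ has a fixed point, which gives $z(T)=0$. The rest of the section proves (b).

\medskip
{\bf Firstly}, we prove the necessary conditions and the lower bound on $T(R)$.

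If $\mathcal P$ is equitable, the right side of (\ref{err}) maps $U_{\mathcal P}\otimes\R^n$ into itself for every input. By uniqueness of solutions in backward time, an error that starts outside this subspace never reaches it. So node $1$ must be separating.

For $\lambda,\mu$ as in (\ref{gamma}), choose nonzero complex vectors with $\pi^TA=\lambda\pi^T$, $\pi_1=0$ and $\psi^TM=\mu\psi^T$. Then $\zeta=\sum_i\pi_i\psi^Tz_i$ satisfies
\begin{equation}\label{mode}
\dot\zeta=(c\lambda+\mu)\zeta+\sum_i\pi_i\,\psi^T\big(g(x_i)-g(s)\big).
\end{equation}
If $(M,B)$ is not controllable, we can choose $\mu,\psi$ with $\psi^TB=0$. The sum in (\ref{mode}) then vanishes, and $\zeta$ cannot reach $0$ from a nonzero value.

In all cases the sum is bounded. Choose $\lambda,\mu$ with $\operatorname{Re}(c\lambda+\mu)=-\gamma$. If all errors of norm $R$ can be steered to $0$ within time $T$, then (\ref{mode}) gives
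\[
R\le C\int_0^T\ee^{\gamma t}\,dt,
\]
with $C$ independent of $R$ and $T$. This excludes fixed time synchronization for every $c$, and finite time synchronization for $\gamma<0$. For $\gamma>0$, it gives $\liminf T(R)/\ln R\ge1/\gamma$.

\medskip
{\bf Secondly}, we show that the single input can average the nonlinearities of all nodes at once.

Take a smooth, compactly supported probability density $\rho$ on $\R^n$ and finitely many points $\xi_l\in\R^n$. Put $\bar g(\xi)=\int g(\xi+\eta)\rho(\eta)\,d\eta$, and let $\bar G$ apply $\bar g$ at each node. The \emph{averaged network} is
\begin{equation}\label{avg}
\dot y=\cA y+\sum_l\beta_l(t)\,\bar G(y+\one\otimes\xi_l)+v(t).
\end{equation}
Its controls are a probability vector $\beta(t)$ and a vector $v(t)\in\cV$. Write $\rho_t(\xi)=\sum_l\beta_l(t)\rho(\xi-\xi_l)$.

\begin{lemma}\label{dither}
Let $(\beta^\tau,v^\tau)$ be uniformly bounded controls on $[0,T]$ that depend continuously in $L^1$ on a parameter $\tau$ in a compact set $\Omega$. For every target $s$ and integer $N\ge1$, there are bounded inputs $u^{\tau,N}$, continuous in $L^1$ with respect to $\tau$, and functions $w^{\tau,N}$ vanishing at $0$ and $T$, with the following properties. Put $d^{\tau,N}=w^{\tau,N}+\one\otimes s$.

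(a) If $z$ solves (\ref{err}) with input $u^{\tau,N}$, then $y=z-w^{\tau,N}$ solves
\begin{equation}\label{shift}
\dot y=\cA y+G(y+d^{\tau,N})+v^\tau .
\end{equation}

(b) Let $N\to\infty$ and $\tau_N\to\tau$. The target may vary with $N$. For every bounded, uniformly continuous $F$ and every $t_1\le T$,
\[
\int_0^{t_1}F(t,d^{\tau_N,N}(t))\,dt\ \longrightarrow\ \int_0^{t_1}\!\!\int F(t,\one\otimes\xi)\,\rho^\tau_t(\xi)\,d\xi\,dt .
\]

(c) If the initial values also converge, the corresponding solutions of (\ref{shift}) converge uniformly to the solution of (\ref{avg}) with control $(\beta^\tau,v^\tau)$.
\end{lemma}

\begin{proof}
Split $[0,T]$ into $N$ equal intervals and $\R^n$ into cubes of side $1/N$. Only finitely many cubes meet the supports of the $\rho(\cdot-\xi_l)$. On each interval $I$, let the step function $\xi^{\tau,N}$ visit the centers of these cubes in a fixed order, staying at the center of $Q$ for time $\int_I\int_Q\rho_t^\tau\,d\xi\,dt$. By (\ref{diag}), the functions $w_*^\tau=\one\otimes(\xi^{\tau,N}-s)$ take values in $\cV$. They are uniformly bounded and continuous in $L^1$ with respect to $\tau$.

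Now split $[0,T]$ into intervals of a small length $\Delta$, and let $\bar w^\tau$ be the step function formed by the means of $w_*^\tau$ over them. By compactness, $\bar w^\tau\to w_*^\tau$ in $L^1$ as $\Delta\to0$, uniformly in $\tau$. The linear system
\[
\dot w=\cA w+e_1\otimes u-\one\otimes g(s)-v^\tau,\qquad w(0)=0,
\]
evolves in $\cV$ and is controllable there. During the first $\Delta^2$ units of each interval, use the minimum energy input that brings $w$ to $\bar w^\tau$. During the last $\Delta^2$ units of $[0,T]$, bring $w$ to $0$ in the same way. At all other times, put $u=0$. This input depends continuously on $\tau$, and subtracting from (\ref{err}) gives (a).

Outside a set of measure $O(\Delta)$ we have $|w-\bar w^\tau|=O(\Delta)$, uniformly in $\tau$. Hence we can fix $\Delta$, depending on $s$ and $N$, so that for every $\tau$
\[
|d^{\tau,N}-\one\otimes\xi^{\tau,N}|\le1/N\quad\text{outside a set of measure at most }1/N .
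\]
The time that $(t,\xi^{\tau,N}(t))$ spends in each box $I\times Q$ equals the integral of $\rho_t^\tau$ over that box. The diameters of the boxes tend to $0$, and $\beta^{\tau_N}\to\beta^\tau$ in $L^1$. This proves (b).

Since $G$ is bounded, the solutions in (c) are uniformly bounded and uniformly Lipschitz. Let $y$ be the uniform limit of a subsequence. Because $G$ is Lipschitz, (b) with $F(t,d)=G(y(t)+d)$ shows that $y$ solves (\ref{avg}). Uniqueness gives (c).
\end{proof}

{\bf Thirdly}, we choose the averages. We need a reference average that is affine to high order, and variations of either sign around it that are even to the same order.

\begin{lemma}\label{shape}
For every $r\ge2$ there are $\rho$, points $\xi_l$, a probability vector $\beta^0$, and vectors $\beta^1,\dots,\beta^p$ with zero sums and $\sum_{\nu\ge1}|\beta_l^\nu|\le\beta_l^0$, such that, as $\xi\to0$,
\begin{align*}
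\sum_l\beta^0_l\,[\bar g(\xi+\xi_l)-\bar g(\xi_l)]&=\sum_{\nu=1}^p\sigma_\nu b_\nu k_\nu^T\xi+O(|\xi|^{r+1}),\\
\sum_l\beta^\nu_l\,[\bar g(\xi+\xi_l)-\bar g(\xi_l)]&=\epsilon_0\,b_\nu\big(1-\cos(\omega_\nu k_\nu^T\xi)\big)+O(|\xi|^{r+1}),\quad \nu=1,\dots,p,
\end{align*}
for some $\epsilon_0>0$, $\sigma_\nu\in\R$ and real $\omega_\nu\ne0$.
\end{lemma}

\begin{proof}
We have $\bar g(\xi)=b_0+\sum_\nu b_\nu\bar h_\nu(k_\nu^T\xi)$, where $\bar h_\nu(t)=\int h_\nu(t+k_\nu^T\eta)\rho(\eta)\,d\eta$. Each $\bar h_\nu$ is smooth and is bounded together with all its derivatives. Choose $\rho$ so concentrated that no $\bar h_\nu$ is constant. Define
\[
J(\xi)=\big(\bar h_\nu^{(j)}(k_\nu^T\xi)\big)_{1\le\nu\le p,\ 1\le j\le r}\in\R^{pr},
\]
and let $\mathcal C$ be the convex hull of $J(\R^n)$. For $\ell\in\R^{pr}$,
\[
\ell\cdot J(\xi)=\sum_\nu q_\nu(k_\nu^T\xi),\qquad q_\nu=\sum_{j=1}^r\ell_{\nu j}\bar h_\nu^{(j)} .
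\]
We first note that
\begin{equation}\label{ridge}
\ell\cdot J\ge C\ \text{ on }\R^n\quad\Longrightarrow\quad q_\nu\ge C\ \text{ on $\R$ for each }\nu .
\end{equation}
Indeed, as no two $k_\nu$ are parallel, there is $\eta\perp k_\nu$ with $k_\kappa^T\eta\ne0$ for all $\kappa\ne\nu$. Average the inequality over long segments in direction $\eta$. The terms with $\kappa\ne\nu$ tend to $0$, because each $q_\kappa$ is the derivative of a bounded function.

Let $\Pi$ delete the coordinates with $j=1$. We claim that $0$ lies in the relative interior of $\Pi\mathcal C$. Otherwise, proper separation gives $\ell$ with all $\ell_{\nu1}=0$ such that $\ell\cdot J\ge0$ and $\ell\cdot J\not\equiv0$. By (\ref{ridge}), $q_\nu\ge0$. But $q_\nu$ is now the second derivative of a bounded function, and a bounded convex function on $\R$ is constant. So every $q_\nu$ vanishes, a contradiction. A linear map sends the relative interior of a convex set onto the relative interior of its image. Hence there is $J^0$ in the relative interior of $\mathcal C$ with $\Pi J^0=0$. Let $\sigma_\nu$ be its remaining coordinates.

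Choose finitely many values of $J$ that affinely span $\mathcal C$. The point $J^0$ lies strictly between their barycenter and a point of $\mathcal C$, or equals the barycenter. Thus $J^0=\sum_l\beta_l^0J(\xi_l)$, where all $\beta_l^0>0$, their sum is $1$, and the $J(\xi_l)$ affinely span $\mathcal C$. Taylor's formula gives the first expansion.

Since $\bar h_\nu$ is not a polynomial, the support of its Fourier transform contains some $\omega_\nu\ne0$. Let $J^\nu\in\R^{pr}$ list the first $r$ derivatives of $1-\cos\omega_\nu t$ at $0$ in block $\nu$, with zeros elsewhere. Suppose $\ell\cdot J$ is constant. By (\ref{ridge}) for $\pm\ell$, each $q_\nu$ is constant. Taking Fourier transforms gives $\sum_j\ell_{\nu j}(\mathrm i\omega_\nu)^j=0$, whose real part says that $\ell\cdot J^\nu=0$. Therefore $J^\nu$ is parallel to the affine hull of $\mathcal C$, so it is a combination of the $J(\xi_l)$ with coefficients of sum zero. Multiplying these coefficients by a small $\epsilon_0>0$ gives $\beta^\nu$.
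\end{proof}

{\bf Fourthly}, we bring in the graph. For $y,y'\in\R^{mn}$, put
\[
K_\nu y=(k_\nu^Ty_i)_{i=1}^m\in\R^m,\qquad Q_\nu(y,y')=(K_\nu y\odot K_\nu y')\otimes b_\nu .
\]

\begin{lemma}\label{algebra}
Suppose that node $1$ is separating and $(M,B)$ is controllable. If a subspace $\cW\supset\cV$ is invariant under $\cA$ and closed under all $Q_\nu$, then $\cW=\R^{mn}$.
\end{lemma}

\begin{proof}
The space $U_\nu=K_\nu\cW$ contains $e_1$ and $\one$. So $U_\nu^2=\operatorname{span}(U_\nu\odot U_\nu)$ contains $U_\nu$. By hypothesis,
\begin{equation}\label{tensor}
\ee^{t\cA}(q\otimes b_\nu)=\ee^{tcA}q\otimes\ee^{tM}b_\nu\in\cW\qquad\text{for } q\in U_\nu^2,\ t\in\R .
\end{equation}
Write $\nu\to\kappa$ if the analytic function $k_\kappa^T\ee^{tM}b_\nu$ is not identically zero. In that case, applying $K_\kappa$ to (\ref{tensor}) gives $\ee^{tcA}U_\nu^2\subset U_\kappa$ for a dense set of $t$, and hence for all $t$. In particular, $U_\nu\subset U_\nu^2\subset U_\kappa$.

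By controllability, the vectors $\ee^{tM}b_\nu$ span $\R^n$. So every index $\kappa$ has a predecessor, and can be reached from a cycle of the relation $\to$, possibly of length one. Along this cycle, all $U_\nu$ and $U_\nu^2$ equal one space $U$. It contains $e_1$ and $\one$, is closed under $\odot$, and is invariant under $A$. Thus $U=U_{\mathcal P}$ for an equitable partition, and so $U=\R^m$. It follows that $U_\kappa=\R^m$ for every $\kappa$. Now (\ref{tensor}) gives $\R^m\otimes\ee^{tM}b_\nu\subset\cW$ for all $t$ and $\nu$, and these spaces span $\R^{mn}$.
\end{proof}

The three lemmas give the central step, which needs no assumption on the coupling strength.

\begin{propo}\label{small}
Suppose that node $1$ is separating and $(M,B)$ is controllable. For all $c>0$ and $T>0$ there is $\delta>0$, independent of $s$, such that every error with $|z(0)|\le\delta$ can be steered to $z(T)=0$ by a bounded input.
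\end{propo}

\begin{proof}
Apply Lemma \ref{shape} with $r=2^{mn}$, and define
\begin{align*}
X_0(y)&=\cA y+\sum_l\beta_l^0\,[\bar G(y+\one\otimes\xi_l)-\bar G(\one\otimes\xi_l)],\\
X_\nu(y)&=\sum_l\beta_l^\nu\,[\bar G(y+\one\otimes\xi_l)-\bar G(\one\otimes\xi_l)],\qquad \nu=1,\dots,p .
\end{align*}
Let the fields $X_j$, $j>p$, be constant and form a basis of $\cV$. With these fields, (\ref{aff}) is a special case of (\ref{avg}). Indeed, $\beta=\beta^0+\sum_{\nu=1}^p\alpha_\nu\beta^\nu$ is a probability vector, and by (\ref{diag}) the subtracted constants can be included in $v$.

\emph{The brackets span.} We have $X_0(0)=X_\nu(0)=0$ and $DX_\nu(0)=0$. So, for every smooth field $Y$,
\begin{equation}\label{jet}
[Y,X_\nu](0)=0,\qquad D[Y,X_\nu](0)=\epsilon_0\omega_\nu^2\,Q_\nu(Y(0),\cdot).
\end{equation}
Choosing $\eta_\nu$ with $k_\nu^T\eta_\nu=1$, we also have
\begin{equation}\label{drift}
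DX_0(0)=\cA+\sum_\nu\sigma_\nu Q_\nu(\one\otimes\eta_\nu,\cdot).
\end{equation}
Let $\cW_j$ be the span of the values at $0$ of the brackets of length at most $j$. Then $\cW_1=\cV$. For two such brackets $Y,Y'$,
\[
[Y,X_0](0)=DX_0(0)Y(0),\qquad [Y',[Y,X_\nu]](0)=\epsilon_0\omega_\nu^2Q_\nu(Y(0),Y'(0)).
\]
If $\cW_{2j+1}=\cW_j$, then $\cW_j$ is closed under the $Q_\nu$ and invariant under $DX_0(0)$. By (\ref{drift}) it is invariant under $\cA$, so it is $\R^{mn}$ by Lemma \ref{algebra}. Hence the chain $\cW_1\subset\cW_3\subset\cW_7\subset\cdots$ grows strictly until it fills the space, and $\cW_r=\R^{mn}$.

\emph{The bad brackets are harmless.} The value at $0$ of a bad bracket of length greater than $r$ lies in $\cW_r$. The value of a bracket of length at most $r$ depends only on derivatives of order less than $r$. By Lemma \ref{shape}, we may compute it with $X_0$ replaced by a linear field and all other $X_j$ by even fields. The bracket of two fields of equal parity is odd, and that of two fields of opposite parity is even. A bad bracket contains an even number of even fields, so it is odd and vanishes at $0$.

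The same holds with $-X_0$ in place of $X_0$. Proposition \ref{KS}(b), applied in reversed time, gives:
\begin{equation}\label{back}
\text{for each $t>0$, (\ref{aff}) can steer all points near $0$ to $0$ in time $t$.}
\end{equation}

\emph{A family of excursions.} Take the constant controls and durations $\tau^0$ of Proposition \ref{KS}(a). Choose them with total duration less than $T/3$, and so short that some control $\alpha^*$ steers their endpoint to $0$ in time $T/3$. For $\tau$ near $\tau^0$, apply the constant controls for durations $\tau$, then $\alpha^*$, and then the zero control until time $T$. These controls depend continuously on $\tau$ in $L^1$.

Let $E(\tau,z_0)$ be the endpoint of (\ref{aff}) from $z_0$. It is smooth, and $E(\tau^0,0)=0$. The matrix $E'=\partial_\tau E(\tau^0,0)$ is invertible. Indeed, the last two stages are diffeomorphisms, and the varying length of the last stage contributes nothing because $X_0(0)=0$. Choose a closed ball $\Omega$ of small radius $r_0$ about $\tau^0$, and then $\delta>0$, so that
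\[
|(E')^{-1}E(\tau,z_0)-(\tau-\tau^0)|\le r_0/2\qquad\text{for }\tau\in\Omega,\ |z_0|\le\delta .
\]
None of these choices involves $s$.

\emph{Exact steering.} Apply Lemma \ref{dither} to this family, and let $E^N(\tau,z_0)$ be the endpoint of the true system (\ref{err}) under $u^{\tau,N}$. It is continuous in $\tau$. Since $w^{\tau,N}$ vanishes at $0$ and $T$, Lemma \ref{dither}(c) and compactness show that $E^N\to E$ uniformly. For large $N$, the map $\tau\mapsto\tau-(E')^{-1}E^N(\tau,z_0)$ therefore sends $\Omega$ into itself. By Brouwer's theorem it has a fixed point, at which $E^N(\tau,z_0)=0$.
\end{proof}

{\bf Finally}, we treat large errors. Assume the three conditions of Theorem \ref{main}(b), take $\delta$ from Proposition \ref{small} with $T=1$, and let $0<\gamma'<\gamma$. The eigenvalues of $\cA$ on $\R^{mn}/\cV$ are the numbers $c\lambda+\mu$. Hence
\[
\operatorname{dist}(\ee^{t\cA}z_0,\cV)\le C\ee^{-\gamma't}|z_0|,\qquad t\ge0 .
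\]
Let $|z_0|\le R$ and $T_0=\max\{1,\ln(2CR/\delta)/\gamma'\}$. Choose $v_0\in\cV$ with $|\ee^{T_0\cA}z_0+v_0|\le\delta/2$.

In (\ref{avg}), use the single point $\xi_1=0$, the spread out density $\Lambda^{-n}\rho(\cdot/\Lambda)$, and
\[
v(t)=T_0^{-1}\ee^{(t-T_0)\cA}v_0-\bar G(0)\in\cV .
\]
Since $g$ is bounded, $\bar g$ has Lipschitz constant $O(1/\Lambda)$. So $y(T_0)\to\ee^{T_0\cA}z_0+v_0$ as $\Lambda\to\infty$. Fix $\Lambda$ with $|y(T_0)|<\delta$. Lemma \ref{dither} gives an input with $|z(T_0)|<\delta$, and Proposition \ref{small} then gives $z(T_0+1)=0$. Thus $\limsup T(R)/\ln R\le1/\gamma'$ for every $\gamma'<\gamma$. This completes the proof of Theorem \ref{main}. \qed

\section{Networks measured only at the pinned node}
We now apply these results to controllers that have the same measurement as (\ref{lin}). A \emph{local controller} is a causal rule that computes $u(t)$ from $x_1$ on $[0,t]$. It may depend on $f$, $A$, $c$, $s$ and a bound $R$ on the initial error. Observation from one node was studied for generic network vector fields in \cite{Joly}. Here the nodes are identical, the coupling is fixed, and the pair $(e_1^T,A)$ need not be observable.

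\begin{theorem}\label{local}
Let $f$ be a bounded Lur'e system with $(M,B)$ controllable, $(K,M)$ observable, and each $h_\nu$ of class $C^1$ outside a finite set. Let node $1$ be a root, $c>L/\theta^\star$ and $R>0$. A local controller that synchronizes all initial states with $|z(0)|\le R$ in finite time exists if and only if the graph is strongly connected and node $1$ is separating. The settling time can then be made at most $C\ln(2+R)$, with $C$ independent of $R$ and $s$.
\end{theorem}

\begin{proof}
Node $1$ must be separating, by the invariant subspace argument of Section 3. If the graph is not strongly connected, some node has no path to node $1$. Changing its initial state changes neither $x_1$ nor $u$. Two different solutions with the same input never meet, so they cannot both reach the target.

For the converse, we construct a probing input from which the state can be recovered. We use (\ref{aff}) with the fields from the proof of Proposition \ref{small}.

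\emph{The rank condition of \cite{HK}.} Let $\mathcal H$ be the smallest space of functions that contains the components of $y\mapsto y_1$ and is closed under Lie differentiation along all $X_j$. It is then closed under differentiation along their brackets. Put
\[
\cN=\{\phi\in\R^{mn}:\ dH(0)\phi=0\text{ for all }H\in\mathcal H\}.
\]
Every $\phi\in\cN$ has $\phi_1=0$. If $X$ is a linear combination of brackets and $X(0)=0$, then $d(XH)(0)=dH(0)DX(0)$, so $DX(0)$ preserves $\cN$. Since the brackets span at $0$, (\ref{jet}) shows that $Q_\nu(y,\cdot)$ preserves $\cN$ for every $y$. By (\ref{drift}), so does $\cA$.

Suppose that $\phi\in\cN$ and $k_\nu^T\phi_i\ne0$. Taking $y=e_i\otimes\eta_\nu$ gives $e_i\otimes b_\nu\in\cN$. Let $j$ be the length of a shortest path from $i$ to $1$. The first block of $\cA^j(e_i\otimes b_\nu)$ is $c^j(A^j)_{1i}b_\nu\ne0$, a contradiction. Hence $I_m\otimes K$ vanishes on $\cN$. By invariance, $(\ee^{tcA}\otimes K\ee^{tM})\phi=0$ for all $t$ and $\phi\in\cN$. Observability of $(K,M)$ gives $\cN=\{0\}$.

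\emph{One excursion that reveals every variation.} Call a control a loop if its trajectory from $0$ returns to $0$. Say that it reveals $\phi(0)$ if the solution $\phi(t)$ of the variational equation along this trajectory has $\phi_1\not\equiv0$.

Every $\phi(0)\ne0$ is revealed by arbitrarily short piecewise constant controls. Otherwise, differentiating the final value of $\phi_1$ once with respect to each duration, at zero durations, would give $\phi(0)\in\cN$. By (\ref{back}), a short control can be completed to a loop.

If a loop leaves a nonzero variation unrevealed, the value of that variation at the end of the loop is nonzero, and we append a loop that reveals it. The unrevealed variations form a subspace whose dimension drops each time. So some loop, on an interval $[0,T_1]$ and with trajectory $y(t)$, reveals every nonzero variation. Let $u^N$ and $d^N$ be given by Lemma \ref{dither} for this one control.

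\emph{Passage to the true network.} We claim that there is $N$ such that, for every target, the record of $z_1$ on $[0,T_1]$ under $u^N$ determines $z(0)$ within the ball $|z(0)|\le1/N$.

Otherwise, for each $N$ there are a target and two distinct initial errors in this ball with the same record. Let $y^N,\tilde y^N$ be the corresponding solutions of (\ref{shift}). Both converge uniformly to $y$. The function $\phi^N=(y^N-\tilde y^N)/|y^N(0)-\tilde y^N(0)|$ has $\phi^N_1\equiv0$ and satisfies
\[
\dot\phi^N_i=(\cA\phi^N)_i+\sum_\nu\Gamma_{\nu i}^N(t)\,b_\nu k_\nu^T\phi_i^N .
\]
Here $\Gamma^N_{\nu i}$ is the difference quotient of $h_\nu$ between $k_\nu^T(y_i^N+d_i^N)$ and $k_\nu^T(\tilde y_i^N+d_i^N)$. If these points coincide, we take $h_\nu'$ there, or $0$ if it does not exist. The $\Gamma^N_{\nu i}$ are bounded by a constant $C$.

Both points differ from $\zeta^N=k_\nu^T(y_i+d_i^N)$ by $o(1)$, uniformly in $t$. Let $\chi:\R\to[0,1]$ be continuous, with compact support avoiding the exceptional points of $h_\nu$. Then, uniformly in $t$,
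\[
|\Gamma^N_{\nu i}-(\chi h_\nu')(\zeta^N)|\le C\,(1-\chi(\zeta^N))+o(1).
\]
Apply Lemma \ref{dither}(b) to $\chi h_\nu'$ and to $1-\chi$, and then let $\chi$ increase to $1$ almost everywhere. Since $\rho_t$ is a density, the contribution of $1-\chi$ tends to $0$. Therefore $\Gamma^N_{\nu i}$ converges weakly$^*$ in $L^\infty$ to
\[
\int h_\nu'\big(k_\nu^T(y_i(t)+\xi)\big)\rho_t(\xi)\,d\xi ,
\]
which is the corresponding coefficient in the variational equation along the loop. The $\phi^N$ are uniformly bounded and uniformly Lipschitz. So a subsequence converges uniformly to a solution of that equation with $|\phi(0)|=1$ and $\phi_1\equiv0$. This contradicts the choice of the loop and proves the claim.

\emph{The controller.} It has four stages.
\begin{enumerate}
\item Apply (\ref{lin}) until (\ref{exp}) guarantees $|z|\le1/N$. This takes a known time $O(\ln(2+R))$.
\item Apply $u^N$ for time $T_1$ and record $x_1$. By the claim, the state at the start of this stage is determined. All later states then follow from (\ref{net}).
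\item By (\ref{shift}), the error is now bounded by a constant independent of $R$ and $s$. Apply (\ref{lin}) for a bounded time, until $|z|\le\delta$.
\item Apply the input of Proposition \ref{small} for the known state, and then put $u=0$.\qedhere
\end{enumerate}
\end{proof}

\section{Networks of Chua's circuits and limits of the results}
For Chua's circuit, $p=1$, $h_1(t)=|t+1|-|t-1|$, and $b_1,k_1$ are multiples of the first basis vector. The matrix $M$ is tridiagonal, with nonzero entries next to the diagonal. Hence $(M,B)$ is controllable and $(K,M)$ is observable. The same holds for a Hopfield system $f(\xi)=M\xi+W\tanh(\xi)+b_0$ with $W$ nonsingular. Both theorems apply to these nodes.

{\bf One controller in place of many.} Attach to node $1$ undirected paths with $1,4,\dots,3\ell-2$ further nodes, all weights being $1$. For $\ell=2$, this is the six node path mentioned in the introduction.

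Read each path from its free end, and assign the periodic values $1,0,-1,-1,0,1,\dots$. They satisfy $A\pi=-\pi$ along the path and reach $0$ at node $1$. The equation at node $1$ imposes one linear condition on the amplitudes of the paths. So $-1$ has at least $\ell-1$ independent eigenvectors. If fewer than $\ell-1$ nodes are pinned, some eigenvector vanishes on all of them, and linear nodes cannot be synchronized in finite time.

However, node $1$ is separating. For an equitable $\mathcal P$, all $A^je_1$ lie in $U_{\mathcal P}$, so nodes in one cell have the same distance from node $1$. If one of two nodes in a cell has an outward neighbor, then the other has an outward neighbor in the same cell as the first neighbor. Their paths thus have equal lengths, and the two nodes coincide. Hence, for every $\ell$ and large $c$, a single controller synchronizes Chua's circuits on this graph in finite time. Given a bound on the initial error, it needs to measure only node $1$.

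{\bf Boundedness cannot be dropped.} Let $n=1$ and $m=4$, with undirected edges $a_{23}=2$, $a_{13}=3$ and $a_{14}=6$. Node $1$ is separating, since $a_{21},a_{31},a_{41}$ are distinct. The quantity $\zeta=x_2-2x_3+x_4$ satisfies
\[
\dot\zeta=-6c\zeta+f(x_2)-2f(x_3)+f(x_4).
\]
For the globally Lipschitz function $f(\xi)=|\xi|$, this gives $\dot\zeta\ge-6c\zeta-|\zeta|$. So a positive $\zeta$ never vanishes, whatever $c$ and $u$ are. For $f=\tanh$, the same network is finite time synchronizable for every $c>0$ by Theorem \ref{main}.

{\bf Excursions cannot be avoided.} Suppose that $V\ne\R^m$ and that $f$ is affine near a constant target, as for Chua's circuit at the origin. Take $\pi$ as in (\ref{mode}). While all nodes stay near the target, $\sum_i\pi_iz_i$ obeys a homogeneous linear equation that does not contain $u$. If it is nonzero at first, some node must leave that neighborhood before synchronization. In this case, finite time convergence cannot be combined with Lyapunov stability.

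\section{Conclusions}
We have studied finite time pinning with one controller and unchanged linear coupling, for bounded Lur'e systems on rooted directed graphs. Kalman's condition decides fixed time synchronization. When it fails, $(M,B)$ is controllable and $c>c^*$, the absence of nontrivial equitable partitions decides finite time synchronization, and the optimal settling time is asymptotic to $\gamma^{-1}\ln R$. Under the assumptions of Theorem \ref{local}, one measured node is enough on strongly connected graphs. We have not settled the critical case $c=c^*$, and we make no claim about robustness to noise or model errors.

\end{document}
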